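# An Unbiased Similarity Index for SSIM-Optimal Recovery of Missing Image Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how to recover missing samples so as to maximize the Structural SIMilarity (SSIM) between the reconstruction and the unknown complete image. Each pixel is observed independently with probability $p$, and no image model is assumed. We construct an index, called Unbiased SIMilarity (USIM), which is computed from the incomplete image and whose mean equals the expected true SSIM of any given recovery algorithm. For $p>1/2$, its variance is bounded independently of the image, the algorithm and the window size. For $p\le 0.44$ and the standard SSIM constants, every unbiased index has worst-case variance exponential in the window size. We then give a procedure which, from one incomplete image with $M$ windows, performs nearly as well as the best member of any finite family $\mathcal H$ of local algorithms. For bounded overlap, its loss in mean SSIM is $(\log|\mathcal H|/M)^{\beta}$ up to logarithmic factors, where $\beta=\min\{\frac12,\frac{p}{2(1-p)}\}$. This exponent cannot be improved uniformly over window sizes and dynamic ranges, even by procedures that may output an arbitrary image.

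## I. Introduction

Recovery of missing samples, or inpainting, is needed whenever pixels are lost in acquisition or transmission [1]. Many algorithms for this task rely on a sparse representation of the image [2]. Their results are commonly judged by the SSIM index [3] between the output and the original.

It is therefore natural to build SSIM into the algorithm. This has been done for linear filtering [4], sparse restoration [5] and inpainting [6]. The mathematical properties of SSIM are studied in [7], and general optimization methods are given in [8]. Since SSIM is non-convex, Javaheri, Zayyani and Marvasti [9] replace it by a quadratic index called CSIM, and report that this improves the SSIM of the recovered patches. In [6] and [9], however, the reconstruction is fitted to the available samples, while it is judged against the complete image. Neither work gives a guarantee on the second quantity.

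For the Mean Square Error (MSE), and for other losses that add over pixels, this gap is closed by unbiased risk estimation. Examples include Stein's estimator [10], the loss estimates of universal denoising [11], [12], and self-supervised losses [13], [14]. SSIM instead couples all $n$ pixels of a window. One may reweight the completely observed windows, but the resulting variance bound is $p^{-n}$. For $11\times11$ windows and $p=0.6$, this exceeds $10^{26}$.

The closest theoretical work concerns lossy population recovery, where the probability of a fixed binary string is estimated from samples with erasures. A product estimator is bounded for $p\ge1/2$ [15]. Complex analysis gives polynomial rates for all $p$ [16], and the sharp exponent is found in [17], [18]. Similar product estimators are used for Ising models in [19]. We borrow the product estimator and the interpolation between two tangent disks from this literature, and our exponent coincides with the one in [17]. Those results do not cover SSIM, which is a rational function of real-valued moments. Nor do they cover a target that depends on the erasures, as the output of a recovery algorithm does.

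In this paper, we show that the true SSIM can be estimated, and optimized over a family of algorithms, from a single incomplete image. Theorem 1 gives an unbiased index for an arbitrary algorithm, with a variance bound that does not depend on $n$ when $p>1/2$. Theorem 2 shows that the value $1/2$ cannot be lowered in general. Theorem 3 gives a recovery guarantee at every sampling rate, and Theorem 4 shows that its exponent is optimal. To our knowledge, these are the first such results for SSIM.

## II. Metrics for Image Quality Assessment

Images are vectors in $[0,L]^N$. A window is a set of $n$ pixels, numbered $0,\dots,n-1$, with positive weights $w_i$ that sum to one. Pixel $0$ has the largest weight. With means, variances and covariances taken under these weights, the SSIM of a window is

$$S(x,y)=\frac{2\mu_x\mu_y+C_1}{\mu_x^2+\mu_y^2+C_1}\cdot\frac{2\sigma_{xy}+C_2}{\sigma_x^2+\sigma_y^2+C_2},\tag{1}$$

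where $C_1,C_2>0$. Both factors have modulus at most one. The $1/(n-1)$ normalization used in [9] only rescales $C_2$.

The mean SSIM over $M$ possibly overlapping windows is $\mathrm{MSSIM}=\frac1M\sum_jS_j$. The *standard constants* are $C_1=(0.01L)^2$ and $C_2=(0.03L)^2$. We write

$$\Lambda=1+\log\big(1+L^2/\min\{C_1,C_2\}\big),$$

which is below $11$ for the standard constants. The letter $C$ denotes an absolute constant, and $C_p$ a constant depending only on $p$.

We first note that no convex index can rank reconstructions as MSSIM does.

**Proposition 1.** *For the standard constants, there are images $x,y,y'$ with $\mathrm{MSSIM}(x,y)-\mathrm{MSSIM}(x,y')>0.9$ such that every window-wise distortion $\sum_j\Psi(x_j,y_j)$, with $\Psi$ convex in its second argument, is no larger at $y'$ than at $y$.*

*Proof:* Take $50$ disjoint windows and $x=0$. Let $y$ equal $L$ on three windows and $0$ elsewhere, and let $y'=0.06L$ everywhere. Their MSSIM values are at least $0.94$ and exactly $1/37$, respectively. Jensen's inequality gives the claim about $\Psi$. ∎

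### A. The USIM index

The observed set $\Omega$ contains each pixel independently with a known probability $p\in(0,1)$, and $q=1-p$. A *recovery algorithm* $h$ is any map from a set $\Omega$ and the values of $x$ on it to an image $h(\Omega)\in[0,L]^N$.

Fix a window and put $V=\{1,\dots,n-1\}$. For $T\subseteq V$, let $\bar T=T\cup\{0\}$, $W_T=\sum_{\bar T}w_i$, $m_T=\sum_{\bar T}w_ix_i$ and $\bar x_T=m_T/W_T$. Define the partial similarity

$$F_y(T)=\frac1{\sqrt{W_T}}\cdot\frac{2m_T\mu_y+C_1}{m_T^2+\mu_y^2+C_1}\cdot\frac{2\sum_{\bar T}w_i(x_i-\bar x_T)(y_i-\mu_y)+C_2}{\sum_{\bar T}w_i(x_i-\bar x_T)^2+\sigma_y^2+C_2}.\tag{2}$$

It uses $x$ only on $\bar T$, and $F_y(V)=S(x,y)$.

**Definition 1.** For $I\subseteq V$, let $\Omega_I$ consist of $I$ and the observed pixels outside the window, and put
$$\Phi_I=pF_{h(\Omega_I\cup\{0\})}+qF_{h(\Omega_I)}.$$
With $O=\Omega\cap V$ and $v\in\mathbb C$, let

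$$Z(v)=\frac{\mathbf 1\{0\in\Omega\}}{p}\sum_{I\subseteq T\subseteq O}v^{|O\setminus I|}(-1)^{|O\setminus T|}\,\Phi_I(T).\tag{3}$$

The USIM index is $Z(q/p)$.

Thus, subsets of the observed pixels are withheld from the algorithm and used to test its output. No missing sample enters (3).

**Theorem 1.** *For every image, window and recovery algorithm,*
$$\mathbb E\,[\mathrm{USIM}]=\mathbb E\,S(x,h(\Omega)).$$
*If $p>1/2$, then*

$$\mathbb E\,[\mathrm{USIM}^2]\le \frac{C\Lambda^4}{(2p-1)^3}.\tag{4}$$

*Furthermore, for $p>1/2$ there is a randomized version with the same mean which satisfies (4) and calls $h$ at most $4\lceil\sqrt n\rceil$ times.*

*Proof:* Condition on the mask outside the window, and let $P(I)=p^{|I|}q^{|V\setminus I|}$. For $I\subseteq O$ we have $P(O)(q/p)^{|O\setminus I|}=P(I)$. Hence

$$\mathbb E\,Z(q/p)=\sum_{I\subseteq T\subseteq V}P(I)\Phi_I(T)\sum_{O:\,T\subseteq O\subseteq V}(-1)^{|O\setminus T|}=\sum_IP(I)\Phi_I(V).$$

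The last sum is the conditional mean of $S(x,h(\Omega))$. The main assertion (4) and the randomized version are proved in Appendix A. ∎

### B. The role of the sampling rate $p$

The restriction on $p$ does not come from our choice of index. Let $\phi(c)=c^c(1-c)$.

**Theorem 2.** *Let $p<1/2$ and $C_2/L^2\le1/e$. Take uniform weights and $h\equiv0$. If a possibly randomized function $Z$ of the observations satisfies $\mathbb EZ=S(x,0)$ for all $x\in\{0,L\}^n$, then*

$$\max_x\mathbb EZ^2\ \ge\ c_0\left(\frac{\phi(C_2/L^2)^2}{4pq}\right)^n,\tag{5}$$

*where $c_0>0$ does not depend on $n$.*

*Proof:* See Appendix B. ∎

Since $\phi(c)\to1$ as $c\to0$, the bound grows exponentially for every $p<1/2$ once $C_2/L^2$ is small enough. For the standard constants, $\phi(0.0009)^2>0.98567$, whereas $4pq\le0.9856$ for $p\le0.44$. The critical sampling rate for standard SSIM therefore lies between $0.44$ and $0.5$.

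## III. Statement of the Problem

We are given one incomplete image and a finite family $\mathcal H$ of recovery algorithms. For instance, $\mathcal H$ may contain the methods of [6] and [9], with many dictionaries and parameter values. We seek a reconstruction $\hat y$ with small *regret*

$$\max_{h\in\mathcal H}\mathrm{MSSIM}(x,h(\Omega))-\mathrm{MSSIM}(x,\hat y).\tag{6}$$

The benchmark runs every algorithm on all available samples, and then picks the best output by looking at the original image.

We call $\mathcal H$ *$d$-local* if each window $j$ is contained in a pixel set $\mathcal N_j$ such that:

1. for every $h\in\mathcal H$, the output on window $j$ depends only on the mask and the observed values in $\mathcal N_j$;
2. every pixel belongs to at most $d$ of the sets $\mathcal N_j$.

For algorithms that process disjoint $8\times8$ patches separately, $d=1$ when the patches are the windows. With sliding $11\times11$ windows, $d\le18^2$. No continuity or stability of the algorithms is assumed.

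For a failure probability $\delta\in(0,1)$, we set

$$\varepsilon=\sqrt{\frac{d\log(4|\mathcal H|/\delta)}{M}}$$

and assume $\varepsilon\le1/2$.

## IV. The Proposed Algorithm

### A. Window scores

For $p>1/2$, we score each window by USIM, and we let $B$ be the square root of the bound in (4).

For $p\le1/2$, we accept some bias in order to reduce the variance. For $\lambda\ge4/p$, define

$$Z^\lambda=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=\frac12+\frac1\lambda}\mathcal K(z)\,Z\Big(\frac1z-1\Big)dz,\qquad \mathcal K(z)=\frac{e^{\lambda(z-p)+(z-p)^2}}{z-p},\tag{7}$$

with the line oriented upward. This replaces the powers of $q/p$ in USIM by fixed real coefficients, in the spirit of the smoothed estimators of [17], [20].

**Proposition 2.** *For $p\le1/2$ and $\lambda\ge4/p$,*

$$|\mathbb EZ^\lambda-\mathbb ES(x,h(\Omega))|\le C_p\Lambda^2\lambda^2e^{-\lambda p/2},\qquad \|Z^\lambda\|_2\le C_p\Lambda^2\lambda^2e^{\lambda(1/2-p)},\tag{8}$$

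*where $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.*

*Proof:* See Appendix C. ∎

We take $\lambda=\frac4p+\frac2q\log\frac1\varepsilon$, score each window by $Z^\lambda$, and let $B$ be the second bound in (8).

### B. Pooling and selection

> **Algorithm 1:** Recovery by USIM selection
>
> 1. For each $h\in\mathcal H$, compute the score $Z_j(h)$ of every window $j$.
> 2. Clip each score to $[-B/\varepsilon,B/\varepsilon]$.
> 3. Let $\hat S(h)$ be the average of the clipped scores of $h$.
> 4. Output $\hat y=\hat h(\Omega)$, where $\hat h$ maximizes $\hat S$.

**Theorem 3.** *Let $\mathcal H$ be $d$-local and let $x\in[0,L]^N$ be arbitrary. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $|\hat S(h)-\mathrm{MSSIM}(x,h(\Omega))|\le\Gamma$, where*

$$\Gamma=\begin{cases}C\Lambda^2(2p-1)^{-3/2}\,\varepsilon,&p>1/2,\\[2pt] C_p\Lambda^2\,\varepsilon^{p/q}\log^2(1/\varepsilon),&p\le1/2.\end{cases}\tag{9}$$

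*On this event, the regret of Algorithm 1 is at most $2\Gamma$.*

*Proof:* See Appendix C. ∎

In particular, one can find a sparse approximation that is nearly SSIM-optimal for the *complete* image, with no incoherence or restricted isometry condition.

**Corollary 1.** *Let $D$ be any dictionary with $P$ atoms, let $k\ge1$, and let $\mathcal F=\{Ds:\|s\|_0\le k\}\cap[0,L]^N$. Suppose each pixel lies in at most $d$ windows. From the observed samples one can select $\hat y\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$\mathrm{MSSIM}(x,\hat y)\ge\max_{y\in\mathcal F}\mathrm{MSSIM}(x,y)-2\Gamma-4/M.$$
*Here $\Gamma$ is evaluated at $\varepsilon^2=Cd\,[k\Lambda+k\log(PM)+\log(1/\delta)]/M$, assumed to be at most $1/4$.*

*Proof:* The function $(2\langle a,b\rangle+c)/(\|a\|^2+\|b\|^2+c)$ has gradient in $b$ of norm at most $2/\sqrt c$. Thus, changing $y$ by $r=\sqrt{\min\{C_1,C_2\}}/M$ in the maximum norm changes MSSIM by at most $4/M$. By a volume argument in each subspace, $\mathcal F$ contains an $r$-net with at most $P^k(1+2L/r)^k$ points. Apply Theorem 3 to the constant algorithms that output these points. ∎

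### C. Remark

Locality is needed only for concentration, so Theorem 1 also applies to global algorithms. Theorem 3 remains valid for the randomized version of USIM when the windows use independent draws. Algorithm 1 examines every member of $\mathcal H$, so Corollary 1 makes no claim of computational efficiency.

## V. Optimality Results

One might hope to do better by combining the candidates, or by producing an unrelated image. The next theorem rules out an improvement of the exponent by any such method.

**Theorem 4.** *Fix $C_1,C_2>0$, $p\in(0,1)$ and $\eta>0$, and then fix any sufficiently large $L$. Let $K\ge1$ and $M$ be integers with $M/K$ sufficiently large. There exist $n=O(\log(M/K))$ and a $1$-local family of at most $2^K$ algorithms, acting on $M$ disjoint windows of $n$ equally weighted pixels, with the following property. For every possibly randomized estimator $\hat y\in[0,L]^N$, some image $x\in\{0,L\}^N$ has expected regret at least*

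$$c_0\,(K/M)^{1/2}\quad\text{if }p\ge1/2,\qquad\qquad (K/M)^{\frac p{2q}+\eta}\quad\text{if }p<1/2,\tag{10}$$

*where $c_0>0$ does not depend on $K$ or $M$.*

*Proof:* See Appendix D. ∎

The dynamic range $L$, and hence $\Lambda$, stays fixed as the image grows. Theorem 3 with $\delta=1/M$ bounds the same expected regret by $(K/M)^{\beta}$ times a power of $\log M$, where $\beta=\min\{1/2,p/(2q)\}$. So $\beta$ is the best exponent that holds for all window sizes and all dynamic ranges.

## VI. Conclusion

The SSIM between a reconstruction and an unseen original can be estimated from the incomplete image, and maximized over any finite family of local algorithms. When more than half of the samples are present, this is possible without bias and at the square-root rate. Below one half, the optimal uniform exponent is $p/(2(1-p))$. We have assumed noiseless samples and a known sampling rate, and the constants have not been optimized or tested experimentally. For a fixed dynamic range, the exact critical sampling rate and the exact exponent below it remain open.

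## Appendix A: Proof of the Variance Bound (Theorem 1)

We prove two estimates. For $\kappa\in(0,1/2]$, put
$$\mathcal B=C\Lambda^2p^{-1}\kappa^{-3/2}(1+|v|^2p/q)^{1/2}.$$
Then

$$|v|\le1-2\kappa\ \Longrightarrow\ \|Z(v)\|_2\le\mathcal B,\tag{11}$$

$$|q-pv|\le1-2\kappa\ \Longrightarrow\ |\mathbb EZ(v)|\le\mathcal B.\tag{12}$$

Taking $v=q/p$ and $\kappa=(2p-1)/(2p)$ in (11) gives (4).

*1) Factorization:* Condition on the mask outside the window. Apply Lemma 1 with $\cos\theta=1-\kappa$, so that $\sin\theta\ge\sqrt\kappa$ and $(1-2\kappa)/\cos\theta\le1-\kappa$. The bounds in that lemma are preserved by convex combinations. Therefore, in its notation,

$$\Phi_I(T)=\mathrm{Re}\int G_I(T)\,d\nu,\qquad G_I(T)=\Big(\psi(I)+\sum_{j\in T}Y_j(I)X_j\Big)\prod_{i\in T}g_i,$$

with $|\psi(I)|\le1$ and $\sum_j|Y_j(I)|^2\le1$. The algorithm affects only $\psi(I)$ and $Y(I)$.

Let $\zeta(v)$ be the sum in (3) with $G_I$ in place of $\Phi_I$. Then

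$$Z(v)=\frac{\mathbf 1\{0\in\Omega\}}{2p}\int\big(\zeta(v)+\overline{\zeta(\bar v)}\big)\,d\nu.\tag{13}$$

Carry out the summation over $T$. For the terms containing $\psi(I)$ or an index $j\in I$, put $J=I$. For the terms with $j\notin I$, put $J=I\cup\{j\}$. This gives

$$\zeta(v)=\sum_{J\subseteq O}U(J)\prod_{i\in J}g_i\prod_{i\in O\setminus J}v(g_i-1),\tag{14}$$

$$U(J)=\psi(J)+\sum_{j\in J}X_jY_j(J)+v\sum_{j\in J}X_jY_j(J\setminus\{j\}).$$

By the Cauchy–Schwarz inequality, $|U(J)|^2\le R(J)$, with $R$ defined in Lemma 2.

*2) The second moment:* If $|v|\le1-2\kappa$, then $|v(g_i-1)|\le(1-\kappa)\alpha_i$ by (23). The coefficient of $U(J)$ in (14) therefore has modulus at most

$$\rho_O(J)=\mathbf 1\{J\subseteq O\}\prod_{J}(1-\alpha_i)\prod_{O\setminus J}(1-\kappa)\alpha_i.$$

These weights sum to $\prod_O(1-\kappa\alpha_i)\le1$. Their expectations are the weights $\rho(J)$ of Lemma 2. Hence $\mathbb E|\zeta(v)|^2\le\sum_J\rho(J)R(J)$.

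*3) The mean:* Taking expectations in (14) gives

$$\mathbb E\zeta(v)=\sum_{J\subseteq V}U(J)\prod_Jpg_i\prod_{V\setminus J}\big(qg_i+(q-pv)(1-g_i)\big).$$

If $|q-pv|\le1-2\kappa$, each factor of the last product has modulus at most
$$q(1-\alpha_i)+(1-\kappa)\alpha_i\le q+p(1-\kappa)\alpha_i.$$
The coefficient of $U(J)$ is thus bounded by $\rho(J)$. Since $\sum_J\rho(J)\le1$, we get $|\mathbb E\zeta(v)|^2\le\sum_J\rho(J)R(J)$.

Both arguments also apply to $\bar v$. Now use Lemma 2, Minkowski's inequality in (13), and (24) with $\gamma=p\kappa/4$. The factor $\mathbf 1\{0\in\Omega\}/p$ is independent of $O$, with mean $1$ and norm $p^{-1/2}$. This proves (11) and (12), uniformly in the conditioned mask.

*4) Randomized evaluation:* Let $v=q/p<1$, with $\kappa$ as above. If $0\notin\Omega$, output zero. Otherwise, draw $(s,t,\xi)$ from $\nu/|\nu|$, where $|\nu|$ is the total mass. Form $J$ by keeping each $i\in O$ independently with probability $|g_i|$. Then draw $j\in J$ with probability proportional to $X_j^2$.

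Let $\hat U$ be $U(J)$ with its last sum replaced by $Y_j(J\setminus\{j\})X_j^{-1}\sum_JX_i^2$, or by zero if $\sum_JX_i^2=0$. Output

$$\frac{|\nu|}p\,\mathrm{Re}\Big[\hat U\prod_J\frac{g_i}{|g_i|}\prod_{O\setminus J}\frac{v(g_i-1)}{\alpha_i}\Big].$$

This uses at most four calls to $h$, and its mean given $\Omega$ is USIM. The average of $|\hat U|^2$ over $j$ is at most $R(J)$. So the second moment of the output is at most

$$\frac{|\nu|}{p}\int\sum_J\rho(J)R(J)\,d\nu\le C\Lambda^4\kappa^{-5/2}\sqrt n.$$

The average of $\lceil\sqrt n\rceil$ conditionally independent draws therefore satisfies (4). ∎

## Appendix B: Proof of the Variance Lower Bound (Theorem 2)

Write $x=Lb$ with $b\in\{0,1\}^n$, and let $u=|b|/n$. Define $c>0$ by $c(1+c)=C_2/L^2$. Then $\sigma_x^2+C_2=L^2(u+c)(1+c-u)$, and so

$$Q(u)S(x,0)=\frac1{u+c},\qquad Q(u)=\frac{L^2(1+c-u)(L^2u^2+C_1)}{C_1C_2}.\tag{15}$$

Let $\mathbb E^*$ denote summation against the signed product measure which gives $b_i=0$ the weight $1/(2p)$ and $b_i=1$ the weight $-(1-2p)/(2p)$. These weights sum to one. Their density with respect to the Bernoulli law with $\Pr(b_i=0)=1/(2q)$ is $(-1)^{b_i}q/p$.

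Fix a set $T$, and let $b^T$ be $b$ with its entries in $T$ set to one. By unbiasedness,

$$\mathbb E^*S(Lb^T,0)=\mathbb E\Big[Z\prod_{i\in\Omega\setminus T}(-1)^{b_i}\frac qp\Big],$$

where on the right $b$ has the Bernoulli law and the image is $Lb^T$. The product has second moment $(q+q^2/p)^{n-|T|}\le(q/p)^n$. So the left side has modulus at most $(q/p)^{n/2}\max_x\|Z\|_2$.

The cubic $Q(u)$ is a combination of monomials $\prod_{i\in T}b_i$ with $|T|\le3$, and the sum of the absolute coefficients is bounded independently of $n$. By (15),

$$\Big|\mathbb E^*\frac1{u+c}\Big|\le O(1)\,(q/p)^{n/2}\max_x\|Z\|_2.$$

On the other hand, for $z\in[0,1]$,
$$\mathbb E^*z^{|b|}=\Big(\frac{1-(1-2p)z}{2p}\Big)^n\ge\Big(\frac{1-z}{2p}\Big)^n.$$
Lemma 3 then gives $\mathbb E^*[1/(u+c)]\ge(\phi(c)/2p)^n$. Since $\phi$ decreases on $(0,1/e]$ and $c\le C_2/L^2$, we obtain (5). ∎

## Appendix C: Proof of the Recovery Guarantee (Theorem 3)

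*1) Proof of Proposition 2:* Put $v=1/z-1$. Direct computation gives

$$1-|v|^2=\frac{2\,\mathrm{Re}\,z-1}{|z|^2},\qquad 1-|q-pv|^2=\frac{p\,(2\,\mathrm{Re}\,z-p)}{|z|^2}.$$

On the line $\mathrm{Re}\,z=\frac12+\frac1\lambda$, (11) applies with $\kappa=1/(2\lambda|z|^2)$. It gives $\|Z(v)\|_2\le C_p\Lambda^2\lambda^{3/2}|z|^3$. On the same line,

$$|\mathcal K(z)|\le \frac{Ce^{\lambda(1/2-p)}e^{-(\mathrm{Im}\,z)^2}}{\max\{1/\lambda,|\mathrm{Im}\,z|\}}.$$

Integration along the line contributes a factor $O(\log\lambda)$, which proves the second bound in (8).

The function $\mathbb EZ(1/z-1)$ is a polynomial in $1/z$, and $\mathcal K$ decays rapidly in vertical strips. We may therefore move the line of integration for $\mathbb EZ^\lambda$ to $\mathrm{Re}\,z=\frac p2+\frac1\lambda$. The only pole crossed is $z=p$, with residue $\mathbb EZ(q/p)=\mathbb ES(x,h(\Omega))$.

On the new line, $|z-p|\ge p/4$ and $|v|\le2/p$, and (12) applies with $\kappa=p/(2\lambda|z|^2)$. The remaining integral is at most $C_p\Lambda^2\lambda^{3/2}e^{-\lambda p/2}$, which proves the first bound.

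*2) Concentration:* We use Finner's inequality [21]. If nonnegative functions $f_j$ depend on independent variables, and each variable enters at most $d$ of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^d)^{1/d}$.

Fix $h$, and let $\tilde Z_j$ be its clipped scores. Each depends only on $\Omega\cap\mathcal N_j$. Since $\mathbb EZ_j^2\le B^2$, clipping changes the mean by at most $B\varepsilon$. From $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\mathbb E\exp\big(\pm\varepsilon(\tilde Z_j-\mathbb E\tilde Z_j)/B\big)\le e^{\varepsilon^2}.$$
Finner's inequality now yields

$$\mathbb E\exp\Big(\pm\frac{\varepsilon}{dB}\sum_j(\tilde Z_j-\mathbb E\tilde Z_j)\Big)\le e^{M\varepsilon^2/d}.$$

By Markov's inequality, $|\hat S(h)-\mathbb E\hat S(h)|\le2B\varepsilon$ except with probability $2e^{-M\varepsilon^2/d}=\delta/(2|\mathcal H|)$. The same argument, with $B=1$, shows that $\mathrm{MSSIM}(x,h(\Omega))$ is within $2\varepsilon$ of its mean, with the same exceptional probability.

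After a union bound, the total error is at most $3B\varepsilon+2\varepsilon$ plus the bias of the scores. For $p>1/2$ the bias is zero. For $p\le1/2$, our choice of $\lambda$ makes both $e^{-\lambda p/2}$ and $\varepsilon e^{\lambda(1/2-p)}$ at most $C_p\varepsilon^{p/q}$. This proves (9). ∎

## Appendix D: Proof of Optimality (Theorem 4)

We construct a prior under which two different reconstructions are exactly tied. We then break the tie by a perturbation that is hard to detect.

*1) Reduction to one window:* This step is Assouad's method [22]. Let $m=\lfloor M/K\rfloor$. Let $\pi_+,\pi_-$ be priors on $\{0,L\}^n$ with average $\pi_0$. Denote by $P_+,P_-,P_0$ the corresponding laws of the observation $o$ of one window, which consists of its mask and its observed values. For $a\in\{+,-,0\}$, define

$$V_a^o(y)=\sum_x\pi_a(x)\Pr(o\mid x)S(x,y),\qquad G=\sum_o\big[\max V_+^o+\max V_-^o-2\max V_0^o\big],$$

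with maxima over $y\in[0,L]^n$. We claim that if

$$\chi^2(P_\pm\|P_0)\le\frac1{5m},\tag{16}$$

then some $1$-local family of at most $2^K$ algorithms forces expected regret at least $G/8$.

Form $K$ groups of $m$ windows, and give each group an independent uniform sign. Draw the windows of a group independently from the prior with that sign. For each sign vector, include in $\mathcal H$ the algorithm which outputs a maximizer of the corresponding $V_\pm^o$ in each window. Leftover windows are zero and are reconstructed as zero.

Fix a window in a group, and condition on the other observations and on the estimator's randomness. The estimator becomes a rule for this one window. Its expected shortfalls from the optimal rules under $\pi_+$ and $\pi_-$ are nonnegative, and they sum to at least $G$. By (16), the laws of the conditioning data under the two signs have total variation distance at most $\sqrt{e^{1/5}-1}<1/2$. The average shortfall is therefore at least $G/4$. At least half of the windows belong to groups, which proves the claim.

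Every summand of $G$ is nonnegative. Put $D^o=V_+^o-V_0^o$. If $y_1$ and $y_2$ both maximize $V_0^o$, then evaluating $V_+^o$ at one of them and $V_-^o$ at the other shows that the summand for $o$ is at least

$$|D^o(y_1)-D^o(y_2)|.\tag{17}$$

*2) An exact tie:* Let $x^1$ be a window with variance at least $1000\,C_2$. Define the disjoint compact subsets of $[0,L]^n$

$$\mathcal Y_1=\{\mu_y^2\le C_1,\ \sigma_y^2\le C_2\},\qquad\mathcal Y_2=\{\sigma_y^2\ge2C_2\}.$$

By (1), $S(0,y)\le1/2$ outside $\mathcal Y_1$, and $|S(x^1,y)|\le1/10$ outside $\mathcal Y_2$. For a continuous function $E$ with $|E|\le1/20$, consider

$$\omega S(0,y)+(1-\omega)S(x^1,y)+E(y),\qquad\omega\in[0,1].\tag{18}$$

Put $\bar\omega=\max\{\omega,1-\omega\}$. Testing $y=0$ and $y=x^1$ shows that the maximum of (18) is at least $\bar\omega-1/20$. Outside $\mathcal Y_1\cup\mathcal Y_2$, its value is at most $0.6\,\bar\omega+1/20$, which is smaller.

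The maximum over $\mathcal Y_1$ exceeds the maximum over $\mathcal Y_2$ at $\omega=1$, and the reverse holds at $\omega=0$. By continuity, for some $\omega\in(0,1)$ there are global maximizers $y_1\in\mathcal Y_1$ and $y_2\in\mathcal Y_2$.

*3) The case $p\ge1/2$:* Take $n=2$, $x^1=(L,0)$ with $L^2\ge4000\,C_2$, and $E=0$. Let $\pi_\pm$ put mass $\omega\pm\Delta$ at $0$ and the rest at $x^1$, where $\Delta^2=\omega(1-\omega)/(5m)$. Then (16) holds.

The maximum of (18) is now at least $\bar\omega$. This forces $S(0,y_1)\ge0.9$ and $S(x^1,y_2)\ge1/2$. For the empty mask, $V_0^o$ is $q^2$ times (18), and $D^o(y)=q^2\Delta\,[S(0,y)-S(x^1,y)]$. Hence $D^o(y_1)\ge0.8q^2\Delta$ and $D^o(y_2)\le0$. By (17), $G\ge0.8q^2\Delta$, as required.

*4) The priors for $p<1/2$:* Fix a small $s>0$, and then a sufficiently large $L$. The window consists of $\ell$ random pixels and a set $U$ of $\lceil s^3\ell\rceil$ further pixels, so $n=\ell+|U|$. Below, $\ell$ is large, and $O(1)$ denotes a bound independent of $\ell$.

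Let $x^1=L\mathbf 1_U$. Its variance is at least $L^2s^3/4\ge1000\,C_2$. Draw $b\in\{0,1\}^\ell$ as in Lemma 4, with $r=\lceil s\ell\rceil$. Let $x(b)$ equal $Lb$ on the random pixels and $0$ on $U$, and put $u=|b|/n$. For a function $f$ of $|b|$ with $\mathbb Ef=0$ and $|f|\le1$, to be chosen below, define

$$\pi_\pm=\tfrac{20}{21}\Big[\omega\,\delta_0+(1-\omega)\,\delta_{x^1}+\tfrac1{20}\,\mathbb E\big[(1\pm f)\,\delta_{x(b)}\big]\Big].$$

Let $k=\lfloor(\ell+1)p\rfloor$, which is a mode of the binomial law. Call $o$ *good* if its mask $O$ consists of exactly $k$ random pixels and all observed values are zero. Such masks have total probability at least $q^{|U|}/(\ell+1)$.

For good $o$, the function $V_0^o$ is a positive multiple of (18), with
$$E(y)=\tfrac1{20}\,\mathbb E[\mathbf 1\{b_O=0\}S(x(b),y)].$$
This does not involve $f$. Choose $\omega,y_1,y_2$ by step 2 for one good observation. By permutation symmetry, all good observations contribute equally to $G$. Thus (17) gives

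$$G\ge\frac{q^{|U|}}{21(\ell+1)}\,\Big|\mathbb E\big[f\,\mathbf 1\{b_O=0\}\big(S(x(b),y_1)-S(x(b),y_2)\big)\big]\Big|.\tag{19}$$

*5) Isolating one pole:* For $i=1,2$, let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $y_i$. Let $e_i$ be the average of the entries of $y_i-\mu_i$ outside $O\cup U$. Given $u$ and $b_O=0$, the conditional mean of $S(x(b),y_i)$ is $N_i(u)/Q_i(u)$, where

$$N_i=(2L\mu_iu+C_1)(2Le_iu+C_2),\qquad Q_i=(L^2u^2+\mu_i^2+C_1)\big(L^2u(1-u)+\sigma_i^2+C_2\big).$$

Define $c>0$ by $L^2c(1+c)=\sigma_1^2+C_2$. Then $Q_1(-c)=0$ and $c\le2C_2/L^2$. The polynomial $H=Q_1Q_2/(u+c)$ has degree $7$, and

$$H\cdot\Big(\frac{N_1}{Q_1}-\frac{N_2}{Q_2}\Big)=\frac{a_0}{u+c}+H_0(u),\qquad a_0=N_1(-c)Q_2(-c),\tag{20}$$

where $H_0$ has degree at most $5$. The coefficients of $H$ and $H_0$ are $O(1)$.

We have $\mu_1\le\sqrt{C_1}$ and $|e_1|\le\sigma_1\sqrt{n/(\ell-k)}\le2\sqrt{C_2}$. For large $L$, it follows that $N_1(-c)\ge C_1C_2/4$. Also $Q_2(-c)\ge C_1(\sigma_2^2-\sigma_1^2)\ge C_1C_2$. Hence $a_0\ge C_1^2C_2^2/4$. We take $L$ large enough that $\phi(c)\ge e^{-s^3}$ as well.

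Let $f_*$ and $\lambda_j$ be as in Lemma 4. For any polynomial $\tilde H$ of degree at most $7$ with $O(1)$ coefficients, and any function $g$ of $j$ entries of $b$,

$$|\mathbb E[f_*\tilde H(u)g]|\le O(1)\sqrt{\lambda_{j+7}}\,\|g\|_2.\tag{21}$$

Indeed, $\tilde H(u)$ expands into monomials in at most $7$ entries, with total absolute weight $O(1)$. For each monomial, condition $f_*$ on the at most $j+7$ entries involved, and apply Lemma 4 and the Cauchy–Schwarz inequality.

Now choose

$$f=\frac{H(u)f_*}{C_0\sqrt{(\ell+1)\lambda_\ell}},$$

where $C_0$ is a bound for $|H|$ on $[0,1]$ that is independent of $\ell$. Lemma 4 gives $|f|\le1$. Since $\lambda_7=0$ for $r>7$, (21) gives $\mathbb Ef=0$.

*6) The two exponents:* Put $t=s^2\ell$. We write $o(1)$ for terms that vanish when first $\ell\to\infty$ and then $s\to0$. The product formula in Lemma 4 gives
$$\lambda_j\le e^{-r^2/(j+1)},\qquad\lambda_\ell=e^{-(1+o(1))t}.$$

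Revealing the mixture component can only increase the $\chi^2$ divergence, so that divergence is at most $\mathbb E\big[(\mathbb E[f\mid\Omega,b_\Omega])^2\big]$. Let $j\sim\mathrm{Bin}(\ell,p)$. By duality in (21), followed by Hoeffding's inequality,

$$\chi^2(P_\pm\|P_0)\le O(1)\frac{\mathbb E\lambda_{j+7}}{\lambda_\ell}\le O(1)\frac{e^{-2s\ell}+e^{-r^2/((p+\sqrt s)\ell+8)}}{\lambda_\ell}=e^{-(q/p+o(1))t}.$$

To bound $G$, take $z\in[0,1]$ and expand
$$z^{|b|}=\sum_T(1-z)^{|T|}z^{\ell-|T|}\mathbf 1\{b_T=0\}.$$
By Lemma 4, each term contributes nonnegatively to $\mathbb E[f_*\mathbf 1\{b_O=0\}z^{|b|}]$. Keeping only the term with $|T|=\ell$ and applying Lemma 3, we find

$$\mathbb E\Big[\frac{f_*\mathbf 1\{b_O=0\}}{u+c}\Big]\ge\frac{\phi(c)^n\lambda_\ell}{\ell+1}\ge e^{-(1+o(1))t}.$$

By (21), the term $H_0$ in (20) contributes at most $O(1)\sqrt{\lambda_{k+7}}\le e^{-(1/(2p)+o(1))t}$. This is negligible because $p<1/2$. Substituting into (19) gives

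$$G\ge e^{-(1/2+o(1))t}.$$

Finally, fix a small $\eta'>0$. Choose $s$ so that the $o(1)$ terms in the bounds on $\chi^2$ and $G$ have modulus below $\eta'$ for all large $\ell$. Let $\ell$ be the least integer with $(q/p-\eta')s^2\ell\ge\log(5m)$. Then (16) holds, $n=O(\log m)$, and $G$ is at least a constant times $m^{-(1/2+\eta')/(q/p-\eta')}$. For small $\eta'$ and large $m$, this proves (10). ∎

## Appendix E: Lemmas and Proofs

**Lemma 1.** *Fix $x\in[0,L]^n$ and $\theta\in(0,\pi/2)$. For $s,t>0$ and $\xi\in\mathbb R$, put*

$$X_i=\sqrt{tw_i}\,(x_i-\xi),\quad g_i=\exp(-X_i^2-se^{\mathrm i\theta}w_ix_i),\quad\alpha_i=1-|g_i|,\quad A=\sum_{i\in V}\alpha_i.$$

*There is a finite positive measure $\nu$ on $(s,t,\xi)$, independent of $y$, with the following property. For each $y\in[0,L]^n$ there are functions $\psi,Y_j$ with $|\psi|\le1$ and $\sum_{j\in V}|Y_j|^2\le1$ such that*

$$F_y(T)=\mathrm{Re}\int\Big(\psi+\sum_{j\in T}Y_jX_j\Big)\prod_{i\in T}g_i\;d\nu\qquad\text{for all }T\subseteq V.\tag{22}$$

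*The objects $\nu,\psi,Y_j$ depend on $x$ only through $x_0$. Moreover,*

$$|1-g_i|\le\frac{\alpha_i}{\cos\theta},\qquad X_i^2(1-\alpha_i)\le\alpha_i,\tag{23}$$

$$|\nu|\le\frac{C\Lambda^2\sqrt n}{\sin\theta},\qquad\int e^{-\gamma A}d\nu\le\frac{C\Lambda^2}{\sqrt\gamma\,\sin\theta}\quad(0<\gamma\le1).\tag{24}$$

*Proof:* Put $a=\sqrt{\mu_y^2+C_1}$, $b=\sqrt{\sigma_y^2+C_2}$ and $c=\mu_y-\mathrm iC_1/(2a)$, so that $|c|\le a$. Since $m_T\ge0$, the middle factor of (2) equals

$$\mathrm{Re}\,\frac{2c}{m_T-\mathrm ia}=\mathrm{Re}\int_0^\infty f(s)\,e^{-se^{\mathrm i\theta}m_T}ds,\qquad f(s)=2ce^{\mathrm i\theta}\exp(\mathrm iase^{\mathrm i\theta}).$$

Here $|f(s)|\le2ae^{-as\sin\theta}$.

Let $\eta_i=\sqrt{w_i}(y_i-\mu_y)$, so that $\sum_i\eta_i^2\le b^2$. Completing the square in $\xi$ shows that the product of the other two factors of (2) equals

$$\int_0^\infty\!\!\int_{\mathbb R}e^{-tb^2}\Big(C_2+\frac2{\sqrt t}\sum_{\bar T}\eta_iX_i\Big)e^{-\sum_{\bar T}X_i^2}\sqrt{t/\pi}\;d\xi\,dt.$$

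Define $\omega_1(s)=\sup_y2ae^{-as\sin\theta}$ and $\omega_2(t)=\sup_y(b^2+2b/\sqrt t)e^{-tb^2}$. Set

$$d\nu=\omega_1\omega_2\,e^{-X_0^2/2}\sqrt{t/\pi}\;ds\,dt\,d\xi,\qquad\chi=\frac{f\,e^{-tb^2}g_0\,e^{X_0^2/2}}{\omega_1\omega_2},$$

$$\psi=\chi\,(C_2+2\eta_0X_0/\sqrt t),\qquad Y_j=2\chi\eta_j/\sqrt t.$$

Multiplying the two integral formulas gives (22). The bounds on $\psi$ and $Y$ follow from $|\chi|\le e^{-X_0^2/2}/(b^2+2b/\sqrt t)$ and $\max\{1,|X_0|\}e^{-X_0^2/2}\le1$.

For (23), write $g_i=e^{-z}$, where $|z|\le\mathrm{Re}\,z/\cos\theta$. Then
$$|1-g_i|\le|z|\int_0^1e^{-u\,\mathrm{Re}\,z}du\le\alpha_i/\cos\theta.$$
Also $X_i^2|g_i|\le(\mathrm{Re}\,z)e^{-\mathrm{Re}\,z}\le\alpha_i$.

For (24), take $u=s\sin\theta$ or $u=t$, respectively. Each of $(s\sin\theta)\,\omega_1(s)$ and $t\,\omega_2(t)$ is at most $C\sup_r\min\{\sqrt{ru},1/(ru)\}$, where $r$ ranges over an interval whose endpoints have ratio at most $e^\Lambda$. Integrating against $du/u$ gives $\int\omega_1\le C\Lambda/\sin\theta$ and $\int\omega_2\le C\Lambda$. The $\xi$-integral in $|\nu|$ is $\sqrt{2/w_0}\le\sqrt{2n}$, which proves the first bound.

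For the second bound, let $\xi_0$ be a weighted median of $x$. The pixels with $|x_i-\xi|\ge|\xi_0-\xi|$ have total weight at least $1/2$. Since $w_i\le w_0$,

$$\sum_{i=0}^{n-1}\min\{1,X_i^2\}\ge\tfrac12\min\{1/w_0,\ t(\xi-\xi_0)^2\}.$$

Together with $\alpha_i\ge\frac12\min\{1,X_i^2\}$, this gives

$$e^{-X_0^2/2-\gamma A}\le e^{-X_0^2/4}\,e^{-\frac\gamma4\sum_{i=0}^{n-1}\min\{1,X_i^2\}}\le e^{-\gamma t(\xi-\xi_0)^2/8}+e^{-\gamma/(8w_0)}e^{-X_0^2/4}.$$

The integral of the right side against $\sqrt{t/\pi}\,d\xi$ is $\sqrt{8/\gamma}+2w_0^{-1/2}e^{-\gamma/(8w_0)}\le C/\sqrt\gamma$. ∎

**Lemma 2.** *Let $X_i,\alpha_i,A$ be as in Lemma 1, and let $\kappa\in(0,1/2]$. Suppose $\sum_j|Y_j(I)|^2\le1$ for every $I\subseteq V$. For $J\subseteq V$, define*

$$\rho(J)=\prod_Jp(1-\alpha_i)\prod_{V\setminus J}\big(q+p(1-\kappa)\alpha_i\big),$$

$$R_1(J)=1+\sum_{j\in J}X_j^2,\qquad R_2(J)=\sum_{j\in J}|Y_j(J\setminus\{j\})|^2,\qquad R=R_1(4+2|v|^2R_2).$$

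*Then $\sum_J\rho(J)\le1$ and*

$$\sum_J\rho(J)R(J)\le\frac{16}\kappa\Big(1+\frac{p|v|^2}q\Big)e^{-p\kappa A/2}.$$

*Proof:* The total weight is $\prod_V(1-p\kappa\alpha_i)$, and each factor lies in $[1/2,1]$. By (23),

$$\sum_J\rho R_1\le\prod_i(1-p\kappa\alpha_i)+\sum_jp\alpha_j\prod_{i\ne j}(1-p\kappa\alpha_i)\le(1+2pA)e^{-p\kappa A}\le\frac4\kappa e^{-p\kappa A/2}.$$

For $j\notin I$, we have
$$\rho(I\cup\{j\})\le(p/q)(1-\alpha_j)\rho(I),\qquad(1-\alpha_j)R_1(I\cup\{j\})\le2R_1(I).$$
Writing $J=I\cup\{j\}$, we conclude that

$$\sum_J\rho R_1R_2\le\frac{2p}q\sum_I\rho(I)R_1(I)\sum_{j\notin I}|Y_j(I)|^2\le\frac{2p}q\sum_I\rho(I)R_1(I).$$

The two estimates together give the lemma. ∎

**Lemma 3.** *For $0<c<1$ and $J\ge0$,*

$$\frac1{J/n+c}=n\int_0^1z^{nc-1}z^Jdz,\qquad n\int_0^1z^{nc-1}(1-z)^ndz\ge\phi(c)^n.$$

*Proof:* The identity follows by direct integration. For the inequality, restrict the integral to $[0,c]$ and use $1-z\ge1-c$. ∎

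**Lemma 4.** *Let $\gamma$ be uniform on $[0,1]$. Given $\gamma$, let $b_1,\dots,b_\ell$ be independent Bernoulli$(\gamma)$ variables. Let $\mathcal P$ be the Legendre polynomial of degree $r$ on $[0,1]$, normalized so that $\int_0^1\mathcal P^2=1$ and $\mathcal P(0)=\sqrt{2r+1}$. Put*

$$f_*=\mathbb E[\mathcal P(\gamma)\mid b],\qquad\lambda_j=\prod_{i=1}^r\frac{j+1-i}{j+1+i}.$$

*The sequence $\lambda_j$ is nondecreasing and vanishes for $j<r$. For every set $T$ of $j$ indices,*

$$\mathbb E\big[(\mathbb E[f_*\mid b_T])^2\big]=\lambda_j,\qquad\mathbb E[f_*\mathbf 1\{b_T=0\}]=\frac{\sqrt{2r+1}\,\lambda_j}{j+1}.$$

*Furthermore, $f_*$ depends only on $|b|$, and $|f_*|\le\sqrt{(\ell+1)\lambda_\ell}$.*

*Proof:* The statements about $\lambda_j$ follow from its formula. Let $B_{j,i}(\gamma)=\binom ji\gamma^i(1-\gamma)^{j-i}$. Derriennic [23] proved that the Bernstein–Durrmeyer operator

$$\mathcal M_jg=(j+1)\sum_{i=0}^jB_{j,i}\int_0^1B_{j,i}\,g$$

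satisfies $\mathcal M_j\mathcal P=\lambda_j\mathcal P$.

The count $|b_T|$ is uniform on $\{0,\dots,j\}$. When it equals $i$, we have $\mathbb E[f_*\mid b_T]=(j+1)\int B_{j,i}\mathcal P$. The two expectations in the lemma are therefore $\int\mathcal P\,\mathcal M_j\mathcal P$ and $(\mathcal M_j\mathcal P)(0)/(j+1)$. The last bound follows from $\mathbb Ef_*^2=\lambda_\ell$ and the uniformity of $|b|$. ∎
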